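# Dynamic Magic Sets for Disjunctive Datalog with Unrestricted Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dynamic Magic Set method (DMS) of Alviano, Faber, Greco and Leone preserves the brave and cautious answers of disjunctive Datalog programs with stratified negation. The result is known to extend to super-coherent programs, which have a stable model whatever facts are added to them. Outside this class DMS can return wrong answers.

This paper extends the method to all safe, function-free disjunctive programs, with arbitrary negation and constraints. The main result is a data-independent rewriting that preserves brave and cautious answers on every database for which the original program has a stable model. It reduces to DMS on stratified programs. In general it also propagates relevance from rule bodies towards constraints, and the truth values chosen during model search decide where this propagation stops. A second rewriting, which tests the existence of a stable model globally, is query-equivalent to the original program on all databases.

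We also give a family of instances on which every answer-preserving subset of the ground program has exponentially many stable models, while the first rewriting has only linearly many even before its constraints are checked.

*Keywords:* Logic Programming, Stable Models, Magic Sets, Answer Set Programming, Coherence

## 1 Introduction

Magic Sets [5, 6] rewrite a program so that its bottom-up evaluation derives only atoms that matter for a given query. For disjunctive programs, Alviano, Faber, Greco and Leone [2] introduced a *dynamic* version, DMS, in which the relevant atoms may vary from one stable model to another. The rewriting can then prune model search as well as grounding. Their main theorem states that DMS preserves brave and cautious answers when negation is stratified.

Call a program *coherent* if it has a stable model, and *super-coherent* if it stays coherent under every addition of facts. Alviano and Faber [1] extended the theorem to super-coherent programs. This hypothesis excludes the usual guess-and-check encodings, since added facts can violate their constraints. For programs without disjunction, Faber, Greco and Leone [8] gave a different rewriting that needs only coherence on the database at hand. To our knowledge, no Magic Set method with that guarantee is known for disjunctive programs with arbitrary negation.

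We provide such a method, and it is dynamic also in its treatment of constraints. All results concern safe, function-free programs. The contributions are the following.

▶ We define *Local Magic Sets* (LMS) for disjunctive programs with arbitrary negation and constraints. Whenever the original program is coherent on a database, the stable models of the rewritten program are exactly the query-relevant parts of the original ones. Brave and cautious answers are therefore preserved (Theorem 3.16). The equivalence theorems of [1] and [2] are special cases.

▶ The central step is a repair argument (Lemma 3.13). It merges a stable model of the rewritten program with an unrelated stable model of the original program, by a fixpoint construction guided by signs attached to predicates.

▶ A simpler variant, *Global Magic Sets* (GMS), is query-equivalent to the original program with no coherence assumption.

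▶ For ground queries and constant-free rules connected through their extensional atoms, LMS with a suitable binding strategy depends only on the part of the database connected to the query. No rewriting with this property can dispense with coherence. We also prove an exponential gap, in the number of stable models, between LMS and every static selection of ground rules.

**Organization.** Section 2 fixes notation and recalls the results we use. Section 3 presents the rewritings and proves their correctness. Section 4 examines what they gain and where their limits lie. Related work is discussed in Section 5, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Disjunctive Datalog Programs with Negation

A *rule* $r$ has the form
$$h_1\vee\dots\vee h_n\leftarrow b_1,\dots,b_j,\ \mathit{not}\ b_{j+1},\dots,\mathit{not}\ b_m ,$$
where the atoms are function-free. We write $H(r)$, $B^+(r)$ and $B^-(r)$ for its head atoms, positive body atoms and negative body atoms. The rule is *normal* if $n=1$ and a *constraint* if $n=0$. It is *safe* if all its variables occur in $B^+(r)$. A *program* is a finite set of safe rules.

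Predicates are either extensional (EDB) or intensional (IDB). An EDB predicate occurs in heads only in ground facts, and a *database* is a finite set of such facts. A *query* $Q$ is an IDB atom. A program and its rewritings are grounded over the same constants, namely those of the program, the database and the query. By safety, additional constants do not affect stable models. The set of ground atoms over the predicates of $P$ is $B_P$.

The *reduct* $G^M$ of a ground program $G$ is obtained by discarding the rules with $B^-(r)\cap M\neq\emptyset$ and deleting the negative literals of the others. The set $M$ is a *stable model*, written $M\in\mathcal{SM}(G)$, if it is a minimal model of $G^M$. The only effect of constraints is to eliminate the stable models that violate them.

The *brave* answers to $Q$ are its ground instances true in some stable model, and the *cautious* answers are those true in all stable models. Two programs are *query-equivalent* for $Q$ if they have the same brave answers and the same cautious answers on every database. Super-coherence refers to the addition of arbitrary ground facts, including IDB facts.

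The *dependency graph* has an arc from each head predicate of a rule to each of its body predicates. The arc is negative if the body literal is. A cycle is *odd* if it has an odd number of negative arcs. A constraint-free program is *stratified* if no cycle contains a negative arc. A normal stratified program has exactly one stable model [10], and a normal program without odd cycles has at least one [7, 9].

### 2.2 Splitting

Let $G$ be a ground program without constraints and $U$ a set of atoms. We write $G[U]$ for the set of rules of $G$ all of whose atoms lie in $U$. The set $U$ *splits* $G$ if every rule with a head atom in $U$ belongs to $G[U]$. To *evaluate $U$ in $M$* is to discard the rules having a body literal over $U$ that is false in $M$, and to delete the body literals over $U$ from the other rules.

**Theorem 2.1 (Lifschitz and Turner [14]).** *If $U$ splits $G$, then $M\in\mathcal{SM}(G)$ if and only if $M\cap U\in\mathcal{SM}(G[U])$ and $M\setminus U$ is a stable model of the program obtained from $G\setminus G[U]$ by evaluating $U$ in $M$.*

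### 2.3 Magic Atoms

An *adornment* $\alpha$ of a predicate $p$ marks each argument as bound or free. For $a=p(\bar t)$, the atom $\mathit{magic}(a^\alpha)$ has the new predicate $\mathit{magic\_p}^\alpha$, and its arguments are the bound terms of $\bar t$. This includes the case in which no argument is left. Atoms over the original predicates are called *ordinary*.

## 3 Magic Set Method for Datalog$^{\vee,\neg}$ Programs

### 3.1 Overview of Relevance Propagation

DMS passes relevance from a head atom to the other atoms of the rule. It thus overlooks constraints that restrict the query from above.

**Example 3.1.** Sites are to be opened so that no two open sites are near each other and every client is served:
$$\begin{array}{ll}
r_1: & \mathit{open}(X)\vee\mathit{closed}(X)\leftarrow\mathit{site}(X).\\
r_2: & \mathit{served}(Z)\leftarrow\mathit{covers}(X,Z),\ \mathit{open}(X).\\
c_1: & \leftarrow\mathit{near}(X,Y),\ \mathit{open}(X),\ \mathit{open}(Y).\\
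c_2: & \leftarrow\mathit{client}(Z),\ \mathit{not}\ \mathit{served}(Z).
\end{array}$$
For the query $\mathit{open}(a)$, DMS reaches only $r_1$. It reports a brave answer even if $a$ is near the only site that covers some client. □

Suppose that some solution $N$ exists. We do not know $N$, but we can try to overwrite it with decisions taken around $a$. Opening a site can harm only $c_1$, so it obliges us to inspect the nearby sites. Closing a site can harm only $c_2$, so it obliges us to inspect the clients it covers. Once all such obligations are met, the rest of $N$ can be kept.

In general the rest of $N$ must be repaired, because the overwritten atoms may have supported others through recursion, negation or disjunction. We attach signs to predicates so that the repair moves every atom in a harmless direction.

### 3.2 The LMS and GMS Algorithms

We first isolate the rules that may cause incoherence.

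**Definition 3.2 (Critical Set).** A set $K\subseteq P$ containing no EDB facts is *critical* for $P$ if $P\setminus K$ is super-coherent.

Any critical set may be used, and one can be found syntactically. Call a strongly connected component of the dependency graph *tame* if it has no odd cycle and no rule has two head atoms with predicates in it. Let $K_P$ consist of the constraints and of the rules that contribute a negative arc inside a component that is not tame. This set is computable in polynomial time, and it is empty for stratified programs.

**Proposition 3.3.** *$K_P$ is critical for $P$.*

**Proof.** Add any facts to $P\setminus K_P$ and ground the result. Order the components as $C_1,\dots,C_k$ so that no arc leads to a later component, and identify each component with its set of ground atoms. Assign each ground rule to the last component that meets its head.

Given $M_1,\dots,M_{i-1}$, form $G_i$ from the rules assigned to $C_i$ as follows. Evaluate the earlier components in $M_1\cup\dots\cup M_{i-1}$, discard the rules with a true earlier head atom, and delete the remaining earlier head atoms. If $C_i$ is tame, $G_i$ is normal and has no odd cycle. Otherwise $G_i$ is negation-free and has nonempty heads. In both cases it has a stable model $M_i$.

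The union $M$ of the $M_i$ is a model. Suppose that $J\subsetneq M$ is a model of the reduct, and let $C_i$ be the first component on which $J$ and $M$ differ. Then $J\cap C_i\subsetneq M_i$ is a model of $G_i^{M_i}$, a contradiction. □

**Remark 3.4.** The condition on heads cannot be omitted, because the inclusion of odd-cycle-free programs among the super-coherent ones, mentioned in [1, 3], fails in the presence of disjunction. The program
$$a\vee b.\quad c\vee d.\quad a\leftarrow\mathit{not}\ d.\quad d\leftarrow\mathit{not}\ b.\quad b\leftarrow\mathit{not}\ c.\quad c\leftarrow\mathit{not}\ a.$$
has no odd cycle. Each of its models contains at least three atoms, hence both atoms of one disjunction. The reduct has at most one fact besides the disjunctions, so no model is stable. The theorems of [1, 3] on super-coherent programs are not affected.

A predicate is *determined* if the rules defining it and the predicates reachable from it form a normal stratified program. In particular, EDB predicates are determined. Atoms and literals are called determined if their predicates are.

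**Definition 3.5 (Signs).** Given $K$, let $\Delta^+$ and $\Delta^-$ be the least sets of predicates satisfying the following conditions.

1. The determined predicates and the head predicates of rules in $K$ belong to both sets.
2. For a constraint $c\in K$, the predicates of $B^+(c)$ belong to $\Delta^+$, and those of $B^-(c)$ belong to $\Delta^-$.
3. Let $r\in P$, $h\in H(r)$ and $s\in\{+,-\}$, with the predicate of $h$ in $\Delta^s$. Then the predicates of $B^+(r)$ belong to $\Delta^s$, and those of $B^-(r)\cup(H(r)\setminus\{h\})$ belong to $\Delta^{-s}$.

Informally, making an atom true may be harmful if its predicate is in $\Delta^+$, and making it false may be harmful if its predicate is in $\Delta^-$.

A *watch* is a pair $(w,e)$. Here $w$ is a rule, which need not be safe or belong to $P$, and the *entry* $e$ is an IDB atom of $w$ or the symbol $\top$. The watch asks that an instance of $w$ be inspected when its entry is relevant, or unconditionally if $e=\top$.

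**Definition 3.6 (Watches).**

- $W_0$ contains $(Q\leftarrow,\ \top)$, and all pairs $(r,h)$ with $r\in P$ and $h$ an IDB atom in $H(r)$.
- $W^+$ contains all pairs $(r,a)$ such that $a$ is a non-determined body atom of $r\in P$, and $r$ is a constraint in $K$ or has a head predicate in $\Delta^+$.
- $W^-$ contains a pair $(r_\ell,a)$ for each $r\in P$ with a head predicate in $\Delta^-$ and each non-determined body literal $\ell$ of $r$, where $a$ is the atom of $\ell$. The rule $r_\ell$ has head $H(r)$. Its body consists of the complement of $\ell$ and the determined body literals of $r$.
- $W^\top$ contains $(r,\top)$ for each $r\in K$.

The watches in $W^+$ detect rules that may start to fire, and those in $W^-$ detect rules that may cease to fire.

Given $W\supseteq W_0$, the rewriting starts from the EDB facts of $P$ and processes the watches with entry $\top$. Whenever a new predicate $\mathit{magic\_p}^\alpha$ is produced, it processes with adornment $\alpha$ every watch whose entry has predicate $p$. The *guard* is $\mathit{magic}(e^\alpha)$, and it is empty if $e=\top$. Processing $(w,e)$ takes three steps.

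**(1) Adornment.** The *items* of $w$ are its head atoms and its body literals. A *sideways information passing strategy* (SIPS) gives a strict partial order $\prec$ on the items, in which head atoms precede nothing. It also gives an adornment to each IDB item, and items whose atom is $e$ keep $\alpha$. Any choice is allowed for which the rules of step (2) are safe. Unlike in [2], negative literals may precede other items.

**(2) Generation.** For each IDB item $x$ whose adorned atom is $a^\beta$, with $a\neq e$, add the *magic rule*
$$\mathit{magic}(a^\beta)\leftarrow\text{guard},\ \{\ell:\ell\prec x\}.$$

**(3) Modification.** If $w\in P$ and $e\in H(w)$, add the *modified rule* obtained by inserting in the body of $w$ the magic versions of all its adorned head atoms. If $w$ is a constraint, add $w$ with the guard inserted in its body.

With $W=W_0$ and the SIPSes of [2], this is $\mathtt{DMS}(Q,P)$. We define

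- $\mathtt{LMS}(Q,P,K)$ as the rewriting for $W_0\cup W^+\cup W^-$, and
- $\mathtt{GMS}(Q,P,K)$ as the rewriting for $W_0\cup W^\top$.

If $K=\emptyset$, only determined predicates have signs, so $W^+$, $W^-$ and $W^\top$ are empty and both rewritings are DMS. There are linearly many watches, and each is processed once per adornment of its entry. The output thus has polynomial size when arities are bounded.

**Example 3.7.** In Example 3.1 take $K=\{c_1,c_2\}$. The predicates *open* and *closed* have both signs, and *served* is only in $\Delta^-$. Bind all arguments and write $m_o,m_c,m_s$ for the three magic predicates. For the query $\mathit{open}(a)$, LMS yields:
$$\begin{array}{l}
m_o(a).\qquad m_c(X)\leftarrow m_o(X).\qquad m_o(X)\leftarrow m_c(X).\\
\mathit{open}(X)\vee\mathit{closed}(X)\leftarrow m_o(X),m_c(X),\mathit{site}(X).\\[3pt]
m_o(Y)\leftarrow m_o(X),\mathit{open}(X),\mathit{near}(X,Y).\\
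m_o(X)\leftarrow m_o(Y),\mathit{open}(Y),\mathit{near}(X,Y).\\
\leftarrow m_o(X),\mathit{near}(X,Y),\mathit{open}(X),\mathit{open}(Y).\\
\leftarrow m_o(Y),\mathit{near}(X,Y),\mathit{open}(X),\mathit{open}(Y).\\[3pt]
m_s(Z)\leftarrow m_o(X),\mathit{not}\ \mathit{open}(X),\mathit{covers}(X,Z).\\
m_o(X)\leftarrow m_s(Z),\mathit{covers}(X,Z).\\
\mathit{served}(Z)\leftarrow m_s(Z),\mathit{covers}(X,Z),\mathit{open}(X).\\
\leftarrow m_s(Z),\mathit{client}(Z),\mathit{not}\ \mathit{served}(Z).
\end{array}$$
Let the database describe a path of $n$ sites through $a$, with no other facts. The original program has at least $2^{n/2}$ stable models. The rewritten one has two: either $a$ is closed, or $a$ is open and its neighbours are closed. □

### 3.3 Query Equivalence Result

Fix $P$, $Q$, a critical set $K$, and a rewriting $P'$ for some $W$ with $W_0\subseteq W\subseteq W_0\cup W^+\cup W^-\cup W^\top$. Let $G$ be the set of ground instances of the rules of $P$ that are not constraints.

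**Definition 3.8 (Local Model).** Let $T\subseteq R\subseteq B_P$. A ground rule is *blocked* by $(R,T)$ if some body literal has its atom in $R$ and is false in $T$. It is *settled* if it is blocked or all its atoms lie in $R$. The pair $(R,T)$ is a *local model* of $G$ if

1. every rule of $G$ with a head atom in $R$ is settled, and
2. $T\in\mathcal{SM}(G[R])$.

The *residual* $G/(R,T)$ consists of the unsettled rules of $G$, with their body literals over $R$ deleted.

Under condition 1, no atom of $R$ occurs in the residual. The definition and the next lemma apply to any constraint-free ground program.

**Lemma 3.9.** *Let $(R,T)$ satisfy condition 1, and let $M\cap R=T$. Then $M\in\mathcal{SM}(G)$ if and only if $T\in\mathcal{SM}(G[R])$ and $M\setminus R\in\mathcal{SM}(G/(R,T))$.*

**Proof.** A blocked rule is either absent from $G^M$ or satisfied there by every subset of $M$. Deleting the blocked rules outside $G[R]$ therefore does not affect the stability of $M$. The set $R$ splits the remaining program, and Theorem 2.1 applies. □

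For a set $m$ of ground magic atoms, let $R(m)$ consist of all EDB atoms of $B_P$ and all $a\in B_P$ such that $\mathit{magic}(a^\alpha)\in m$ for some $\alpha$. For $I\subseteq B_P$, let $m(I)$ be the least set closed under the ground magic rules whose ordinary literals are true in $I$. Put $R_I=R(m(I))$. Following [2], the *magic variant* of $I$ is
$$\mathit{var}(I)=m(I)\cup(I\cap R_I).$$

A *visit* is a ground instance of a processed watch, together with its guard, its adornments and the order on its items. It is *active* for $I$ if its guard is empty or belongs to $m(I)$. If $(w,e)\in W$, and $e=\top$ or $e\vartheta\in R_I$, then the construction provides an active visit to $w\vartheta$. A set of body literals of a visit is *initial* if it is closed under $\prec$-predecessors. The whole body is initial, and so is the set of predecessors of any item.

**Lemma 3.10.** *Let $I\subseteq B_P$.*

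*(a) Let $L$ be an initial set of a visit active for $I$. If all literals of $L$ are true in $I$, their atoms lie in $R_I$. Otherwise some literal of $L$ is false in $I$ and has its atom in $R_I$.*

*(b) If the body of an active visit is true in $I$, the magic versions of all its adorned IDB atoms lie in $m(I)$. Hence $(R_I,I\cap R_I)$ settles the rule of every active visit, and it satisfies condition 1 of Definition 3.8.*

*(c) If $J\cap R_I=I\cap R_I$, then $m(J)=m(I)$.*

**Proof.** Consider an item of an active visit whose predecessors are all true in $I$. Either its atom is an EDB atom, or it is the entry, or its magic rule fires. In each case the atom lies in $R_I$. Applying this to all items of $L$, or to a $\prec$-minimal false literal of $L$, gives (a). Applying it to all items of the visit gives the first claim of (b). The other claims of (b) then follow from (a) and $W_0\subseteq W$, since EDB facts lie in $G[R_I]$.

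For (c), take a ground magic rule whose guard is empty or in $m(I)$. By (a), its ordinary literals are all true in $I$ exactly when they are all true in $J$. The guard is the only magic atom in its body, so the fixpoint iterations for $m(I)$ and $m(J)$ coincide step by step. □

We can now describe the stable models of the rewriting, with no coherence assumption.

**Proposition 3.11.** *Let $P'_0$ be $P'$ without its constraints. The stable models of $P'_0$ are exactly the sets $m(T)\cup T$ such that $(R_T,T)$ is a local model of $G$. Such a set is a stable model of $P'$ if and only if $(R_T,T)$ blocks the constraint of every active visit to a constraint.*

**Proof.** We begin with an observation.

$(*)$ *If $T\subseteq R_T$ and $J\subseteq T$ is a model of $G[R_T]^T$, then $m(T)\cup J$ is a model of the reduct of $P'_0$ with respect to $m(T)\cup T$.*

The magic rules are satisfied by the definition of $m(T)$, and the EDB facts belong to $G[R_T]$. Suppose that a modified rule of the reduct has its body in $m(T)\cup J$. Its visit is then active for $T$, and the underlying rule has a body true in $T$. By Lemma 3.10(b) that rule belongs to $G[R_T]$, so $J$ meets its head. This proves $(*)$.

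*From stable models to local models.* Let $M'\in\mathcal{SM}(P'_0)$ and $T=M'\cap B_P$. Since $M'$ satisfies the magic rules, $\mathit{var}(T)\subseteq M'$. The set $\mathit{var}(T)$ satisfies the EDB facts and the magic rules of the reduct. A modified rule of the reduct with body in $\mathit{var}(T)$ has some head atom in $T$ and all head atoms in $R_T$, so it is satisfied too. Minimality gives $M'=\mathit{var}(T)$, that is, $T\subseteq R_T$ and $M'=m(T)\cup T$.

Condition 1 holds by Lemma 3.10(b). Let $r\in G[R_T]$ have IDB head atoms and a body true in $T$. Some visit entering $r$ at a head atom is active. By Lemma 3.10(b) its modified rule has a true body, so $T$ meets $H(r)$. As $T$ also contains the EDB facts, it is a model of $G[R_T]$. By $(*)$ and the minimality of $M'$, it is a stable one.

*From local models to stable models.* Let $(R_T,T)$ be a local model and $M'=m(T)\cup T$. By $(*)$, $M'$ is a model of its reduct. Let $n\cup J$ be a model of this reduct, with $n\subseteq m(T)$ and $J\subseteq T$, and put
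$$X=(T\cap R(n))\setminus J.$$

$(**)$ *Let a visit have its guard empty or in $n$. Let $L$ be an initial set whose literals are true in $T$ and whose positive atoms avoid $X$. Then the positive atoms of $L$ belong to $J$.*

We use induction along $\prec$. Let $b$ be a positive atom of $L$ whose positive predecessors are in $J$. Then $b$ is an EDB atom, or it is the entry, or its magic rule belongs to the reduct and fires in $n\cup J$. So $b\in R(n)$, and $b\in T\setminus X$ gives $b\in J$. This proves $(**)$.

We claim that $T\setminus X$ is a model of $G[R_T]^T$. Take $r\in G[R_T]$ with $B^+(r)\subseteq T\setminus X$ and $B^-(r)\cap T=\emptyset$. It has a head atom $h\in T$, and we may assume $h\in X$. Then $r$ is not an EDB fact, because these lie in $J$. As $h\in R(n)$, some visit entering $r$ at $h$ has its guard in $n$. By $(**)$, $B^+(r)\subseteq J$. The magic rules of the other head atoms therefore fire, and the modified rule gives $r$ a head atom in $J\subseteq T\setminus X$.

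The claim and the stability of $T$ give $X=\emptyset$. Now $(**)$ shows that $n$ is closed under the magic rules whose ordinary literals are true in $T$. Thus $n=m(T)$ and $T\subseteq R(n)$, so $X=\emptyset$ yields $J=T$. Hence $M'$ is stable.

*Constraints.* A ground constraint of $P'$ is violated exactly when its visit is active and the original body is true in $T$. For an active visit, Lemma 3.10(a) shows that the body is true exactly when the constraint is not blocked. □

#### 3.3.1 Soundness of the Method

We must extend the local models of Proposition 3.11 to stable models of $P$. This is straightforward once the critical rules are settled.

**Lemma 3.12.** *Let $(R,T)$ be a local model of $G$ that settles every instance of every non-constraint rule in $K$. Then some $M\in\mathcal{SM}(G)$ has $M\cap R=T$ and satisfies all constraints of $P\setminus K$.*

**Proof.** Let $G_0\subseteq G$ consist of the instances of the non-constraint rules of $P\setminus K$. By super-coherence, $G_0\cup T$ has a stable model $M$ that satisfies the constraints of $P\setminus K$.

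We show that $M_1=M\setminus(R\setminus T)$ is a model of $(G_0\cup T)^M$. It contains $T$. Let $r\in G_0$ have $B^+(r)\subseteq M_1$ and $B^-(r)\cap M=\emptyset$. Then $r$ is not blocked. If $H(r)$ avoids $R$, its head atoms in $M$ are also in $M_1$. Otherwise $r\in G[R]$ and its body is true in $T$, so $H(r)$ meets $T\subseteq M_1$.

Minimality gives $M=M_1$, and so $M\cap R=T$. By hypothesis, $G_0\cup T$ and $G$ have the same residual. Lemma 3.9 for $G_0\cup T$ shows that $M\setminus R$ is a stable model of this residual. Lemma 3.9 for $G$ then gives $M\in\mathcal{SM}(G)$. □

For LMS the critical rules need not be settled. The next lemma supplies the missing part from an arbitrary stable model.

**Lemma 3.13 (Repair).** *Let $N\in\mathcal{SM}(G)$, and let $(R,T)$ be a local model of $G$. Assume that $w\vartheta$ is settled whenever $(w,e)\in W^+\cup W^-$ and $e\vartheta\in R$. Partition the atoms of $B_P\setminus R$ whose predicates have a sign into $A_0$ (both signs), $A_+$ (only $+$) and $A_-$ (only $-$), and let $A$ be their union. Then:*

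*(a) $T$ and $N$ agree on the determined atoms of $R$;*

*(b) there is $Z\subseteq A$ such that $(R\cup A,\ T\cup Z)$ is a local model of $G$ and*
$$Z\cap A_0=N\cap A_0,\qquad Z\cap A_+\subseteq N,\qquad N\cap A_-\subseteq Z.$$

**Proof.** (a) The set $D$ of determined atoms splits both $G$ and $G[R]$. Hence $N\cap D$ is the unique stable model of the normal stratified program $G[D]$, and $(R\cap D,T\cap D)$ is a local model of $G[D]$. The corresponding residual is normal and stratified, so it has a stable model. By Lemma 3.9, some stable model of $G[D]$ agrees with $T$ on $R\cap D$, and this model must be $N\cap D$.

(b) The watches give two properties of a rule $r\in G$.

**(P1)** *If $r$ is unsettled and has a head predicate in $\Delta^+$, its body literals over $R$ are true in $N$.*

These literals are true in $T$, as $r$ is not blocked. They are determined, since otherwise a watch in $W^+$ would settle $r$. So (a) applies.

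**(P2)** *If $r$ has a head predicate in $\Delta^-$, a head atom outside $R$, and a body true in $N$, then $r$ is unsettled.*

Otherwise $r$ is blocked by some literal $\ell$, which is not determined by (a). The corresponding instance of $r_\ell$ is then settled. It has a head atom outside $R$, so it is blocked. The complement of $\ell$ is true in $T$, so the blocking literal is a determined body literal of $r$. By (a) that literal is false in $N$, a contradiction.

Let $G_A$ consist of the rules of $G/(R,T)$ with a head atom in $A$. By Definition 3.5(3), all atoms of $G_A$ lie in $A$, and $A_0$ splits $G_A$. Write $N_0,N_+,N_-$ for the intersections of $N$ with $A_0,A_+,A_-$. We construct a stable model of $G_A$.

*Step 1: $N_0$ is a stable model of $G_A[A_0]$.* If a rule of $G_A[A_0]$ has a body true in $N_0$, then by (P1) the rule of $G$ it comes from has a body true in $N$. Its head lies in $A_0$ and therefore meets $N_0$. So $N_0$ is a model.

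Let $J\subseteq N_0$ be a model of $G_A[A_0]^{N_0}$, and put $N'=N\setminus(N_0\setminus J)$. Take $r\in G$ with $B^+(r)\subseteq N'$ and $B^-(r)\cap N=\emptyset$. Its body is true in $N$. If $H(r)$ avoids $A_0$, its head atoms in $N$ are also in $N'$. Otherwise $r$ is unsettled by (P2). It then contributes to $G_A[A_0]^{N_0}$ a rule with body in $J$, so $H(r)$ meets $J$. Thus $N'$ is a model of $G^N$, which forces $J=N_0$.

*Step 2: the remaining rules.* Let $S_1$ be obtained from $G_A\setminus G_A[A_0]$ by evaluating $A_0$ in $N_0$. Its head atoms lie in $A_+\cup A_-$. By Definition 3.5(3), two distinct head atoms of a rule of $P$ that share a sign both have both signs. So a rule of $S_1$ has at most one head atom in $A_+$ and at most one in $A_-$. If it has one of each, all body predicates of the original rule have both signs, and its body in $S_1$ is empty.

Replace each such rule $h\vee h'$ by $h\leftarrow\mathit{not}\ h'$ and $h'\leftarrow\mathit{not}\ h$, and call the result $S$. Every stable model $V$ of $S$ is a stable model of $S_1$, because $V$ is a model of $S_1$ and every model of $S_1^V$ contained in $V$ satisfies $S^V$.

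The program $S$ is normal. Let $S_+$ and $S_-$ be its rules with head in $A_+$ and in $A_-$, respectively. By Definition 3.5(3), the rules of $S_+$ have positive bodies in $A_+$ and negative bodies in $A_-$, and symmetrically for $S_-$. For $X\subseteq A_+$ and $Y\subseteq A_-$, let $\Phi(Y)$ be the least model of $S_+^Y$ and $\Psi(X)$ the least model of $S_-^X$. Both maps reverse inclusion. If $X=\Phi(Y)$ and $Y=\Psi(X)$, then $X\cup Y\in\mathcal{SM}(S)$.

*Step 3: $\Phi(N_-)\subseteq N_+$.* Consider a rule of $S_+^{N_-}$ with head $h$ and body contained in $N_+$, coming from an unsettled $r\in G$. The body literals of $r$ outside $R$ are true in $N$ by construction, and those over $R$ are true in $N$ by (P1). The other head atom of $r$, if there is one, is not in $N$. Hence $h\in N_+$. So $N_+$ is a model of $S_+^{N_-}$.

*Step 4: $N_-\subseteq\Psi(N_+)$.* Put $J=\Psi(N_+)$ and $N'=N\setminus(N_-\setminus J)$. Suppose that some $r\in G$ has $B^+(r)\subseteq N'$, $B^-(r)\cap N=\emptyset$ and $H(r)\cap N'=\emptyset$. Its body is true in $N$, so it has a head atom $h\in N_-\setminus J$. By (P2), $r$ is unsettled. Its literals over $A_0$ are true in $N_0$. Its other head atom, if there is one, lies in $A_+\setminus N'$ and hence outside $N_+$.

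Therefore $S_-^{N_+}$ contains a rule with head $h$ and body $B^+(r)\cap A_-\subseteq J$. This gives $h\in J$, a contradiction. So $N'$ is a model of $G^N$, and $N'=N$.

*Step 5: the fixpoint.* Steps 3 and 4 give
$$\Phi(\Psi(N_+))\subseteq\Phi(N_-)\subseteq N_+.$$
The least fixpoint $X$ of the monotone map $\Phi\circ\Psi$ is therefore contained in $N_+$. For $Y=\Psi(X)$ we get $Y\supseteq\Psi(N_+)\supseteq N_-$. By Steps 1 and 2 and Theorem 2.1, $Z=N_0\cup X\cup Y$ is a stable model of $G_A$, and it satisfies the three required relations.

It remains to check Definition 3.8 for $(R\cup A,T\cup Z)$. Rules with a head atom in $R$ remain settled, and rules with a head atom in $A$ have all their atoms in $R\cup A$. The residual of $G[R\cup A]$ with respect to $(R,T)$ is $G_A$. Lemma 3.9 thus gives $T\cup Z\in\mathcal{SM}(G[R\cup A])$. □

**Theorem 3.14.** *Let $P'=\mathtt{GMS}(Q,P,K)$, or let $P'=\mathtt{LMS}(Q,P,K)$ with $P$ coherent. Every stable model of $P'$ is the magic variant of a stable model of $P$.*

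**Proof.** By Proposition 3.11, a stable model of $P'$ has the form $m(T)\cup T$, where $(R,T)$ is a local model and $R=R_T$. It suffices to find $M\in\mathcal{SM}(P)$ with $M\cap R=T$. Lemma 3.10(c) then gives $\mathit{var}(M)=m(T)\cup T$.

For GMS, every instance of a rule in $K$ has an active visit. It is therefore settled, and it is blocked if it is a constraint. The model given by Lemma 3.12 satisfies all constraints of $P$, as required.

For LMS, choose $N\in\mathcal{SM}(P)$. The hypothesis of Lemma 3.13 holds by Lemma 3.10(b), and we obtain a local model $(R\cup A,T\cup Z)$. Every instance of a non-constraint rule in $K$ has all its atoms in $R\cup A$. Lemma 3.12 gives $M\in\mathcal{SM}(G)$ that satisfies the constraints outside $K$ and has $M\cap(R\cup A)=T\cup Z$.

Let $c$ be an instance of a constraint in $K$. If $c$ has a non-determined atom in $R$, it has an active visit through $W^+$. It is then blocked, and $M$ satisfies it. Otherwise every literal of $c$ that is true in $M$ is true in $N$, by the following three cases.

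- Atoms in $R$ are determined, and $M$ and $N$ agree on them.
- Positive atoms outside $R$ lie in $A_0\cup A_+$, where $M$ is contained in $N$.
- Negative atoms outside $R$ lie in $A_0\cup A_-$, where $N$ is contained in $M$.

Since $N$ satisfies $c$, so does $M$. Hence $M\in\mathcal{SM}(P)$. □

#### 3.3.2 Completeness of the Method

**Theorem 3.15.** *If $M\in\mathcal{SM}(P)$, then $\mathit{var}(M)\in\mathcal{SM}(P')$, and $M$ and $\mathit{var}(M)$ contain the same instances of $Q$.*

**Proof.** Put $T=M\cap R_M$. By Lemma 3.10(c), $m(T)=m(M)$ and $R_T=R_M$. By Lemmas 3.10(b) and 3.9, $(R_T,T)$ is a local model. Every ground constraint has a body literal false in $M$, so by Lemma 3.10(a) it is blocked whenever it has an active visit. Proposition 3.11 gives $\mathit{var}(M)\in\mathcal{SM}(P')$. The watch $(Q\leftarrow,\top)$ puts all instances of $Q$ in $R_M$. □

We can now state the main result.

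**Theorem 3.16.** *Let $P$ be a safe, function-free disjunctive program with arbitrary negation and constraints. Let $Q$ be a query and $K$ a critical set for $P$, for instance $K_P$. For every choice of SIPSes and every database $F$:*

1. *If $P\cup F$ is coherent, the stable models of $\mathtt{LMS}(Q,P,K)\cup F$ are exactly the magic variants of the stable models of $P\cup F$. The two programs have the same brave answers and the same cautious answers to $Q$.*
2. *The same conclusions hold for $\mathtt{GMS}(Q,P,K)\cup F$, whether or not $P\cup F$ is coherent. In particular, $\mathtt{GMS}(Q,P,K)$ and $P$ are query-equivalent for $Q$.*

**Proof.** The set $K$ is critical for $P\cup F$. Signs and watches do not depend on EDB facts, so rewriting $P\cup F$ amounts to adding $F$ to the rewriting of $P$. Apply Theorems 3.14 and 3.15 to $P\cup F$. □

The case $K=\emptyset$ is the theorem of [1]. By Proposition 3.3 it includes the main theorem of [2].

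## 4 Gains and Limits of the Method

### 4.1 Locality

GMS inspects every instance of every critical rule. LMS can stay close to the query, as the following case shows.

Assume that $P$ has no constants, that its predicates have positive arity, and that $Q$ is ground. Assume also that, in each rule, the positive EDB atoms contain all the variables and are connected through shared variables. Use SIPSes that put these atoms before all other items and bind all arguments. For a database $F$, let $C$ be the least set of constants that contains those of $Q$ and contains all constants of a fact of $F$ whenever it contains one of them. Let $F_C$ be the set of facts of $F$ over $C$.

**Proposition 4.1.** *Under these assumptions, the stable models of $\mathtt{LMS}(Q,P,K)\cup F$ are the sets $M'\cup F$ with $M'\in\mathcal{SM}(\mathtt{LMS}(Q,P,K)\cup F_C)$.*

**Proof.** Apart from the magic fact for $Q$, each rewritten rule has in its body a guard with at least one argument and all positive EDB atoms of the rule it comes from. An instance whose positive EDB atoms lie in $F$ therefore uses either only constants of $C$ or none of them. Instances of the second kind need a magic atom with constants outside $C$, and only instances of the second kind derive such atoms. They can thus be removed. Instances of the first kind mention no fact of $F\setminus F_C$. □

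No rewriting with this property is correct on all incoherent inputs. In Example 3.1, the databases $\{\mathit{site}(a)\}$ and $\{\mathit{site}(a),\mathit{client}(z)\}$ have the same $F_C$, but $\mathit{open}(a)$ is a brave answer only for the first. The hypothesis in Theorem 3.16(1) is therefore necessary for a local method.

### 4.2 Comparison with Static Methods

A static method selects a subset of the ground program before model search begins. Consider the query $\mathit{stay}(a)$ and the program $P$:
$$\begin{array}{l}
\mathit{go}(X,Y)\vee\mathit{go}(X,Z)\leftarrow\mathit{fork}(X,Y,Z).\\
\mathit{trap}(X)\leftarrow\mathit{leaf}(X).\\
\mathit{trap}(X)\leftarrow\mathit{arc}(X,Y),\ \mathit{go}(X,Y),\ \mathit{trap}(Y).\\
\mathit{start}(X)\vee\mathit{stay}(X)\leftarrow\mathit{root}(X).\\
\leftarrow\mathit{start}(X),\ \mathit{trap}(X).
\end{array}$$
Let $F_n$ describe a binary tree with root $a$ and $n$ inner nodes. Each inner node has two children and one *fork* fact. Every choice of *go* atoms makes $\mathit{trap}(a)$ true, so $\mathit{stay}(a)$ is a cautious answer. DMS misses this answer.

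For LMS, let $K$ consist of the constraint and bind all arguments. Order the items of each watch as follows: EDB atoms, then the entry if it is in the body, then the other body atoms from left to right, then the head atoms.

**Proposition 4.2.** *Every subset of the grounding of $P\cup F_n$ that has $\mathit{stay}(a)$ as a cautious answer has at least $2^n$ stable models. The program $\mathtt{LMS}(Q,P,K)\cup F_n$ has one stable model, and it has $n+2$ if its constraints are deleted.*

**Proof.** Suppose that a subset omits the *fork* fact of an inner node $v$, or the corresponding disjunctive rule. Direct all available choices above $v$ towards $v$, and choose $\mathit{start}(a)$ if that choice is available. Then $\mathit{trap}(a)$ is false, and we obtain a stable model without $\mathit{stay}(a)$. A subset with the stated answer therefore contains all $n$ choices. Each of their $2^n$ combinations extends to a stable model in which $\mathit{start}(a)$ is false.

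Now consider the rewriting without its constraints. Here $W^-$ is empty. If $\mathit{start}(a)$ is false, the only relevant IDB atoms are $\mathit{start}(a)$ and $\mathit{stay}(a)$, and there is one stable model. If $\mathit{start}(a)$ is true, $\mathit{trap}(a)$ becomes relevant.

A relevant *trap* atom at an inner node makes the two *go* atoms of that node relevant, and then the *trap* atom of the chosen child only. The watches of $W^+$ add only the *start* atoms of nodes on the resulting path, and these are false except at $a$. So there is one stable model for each of the $n+1$ leaves. All of these contain $\mathit{start}(a)$ and $\mathit{trap}(a)$, and the constraints eliminate them. □

### 4.3 The Range of Validity of DMS

One might prefer to keep DMS unchanged and enlarge the class of programs to which it applies. No decidable class can be exact for this purpose.

**Proposition 4.3.** *It is undecidable whether $\mathtt{DMS}(Q,P)$ and $P$ are query-equivalent for $Q$, even for programs $P$ that are coherent on every database.*

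**Proof.** Let $P_1$ and $P_2$ be normal negation-free programs with disjoint IDB predicates, including $g_1$ and $g_2$ of equal arity. It is undecidable whether $g_1$ is contained in $g_2$ on every database [18]. Take new atoms $q$ and $q'$, and let $P$ consist of $P_1$, $P_2$ and the rules
$$q\vee q'.\qquad\leftarrow q,\ g_1(\bar X),\ \mathit{not}\ g_2(\bar X).$$
On every database, $P$ has a stable model containing $q'$ and not $q$. It has one containing $q$ exactly when $g_1$ is contained in $g_2$ on that database. In $\mathtt{DMS}(q,P)$, the atom $q$ is always a brave answer and never a cautious one. So equivalence holds exactly when containment does. □

## 5 Related Work

**Magic Sets for Datalog$^\neg$.** The closest result for normal programs is that of Faber, Greco and Leone [8]. They identify *dangerous* rules, through which odd cycles can affect a query, and they propagate bindings through these rules from body to head. Their rewriting is correct for coherent programs. We owe both the coherence hypothesis and the upward propagation to that work. LMS adds disjunction, including head cycles, and uses signs and truth values to stop the propagation. Negative literals have also been used to control relevance in normal programs, for instance by Ross [17]. For normal stratified programs, Alviano et al. [4] show how to prevent the rewriting from creating new recursion.

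**Magic Sets for Datalog$^\vee$.** The first method for disjunctive programs, due to S. Greco [12], is static. G. Greco et al. [11] extend it to negation-free rules with constraints. Their rewriting is complete for brave reasoning and sound for cautious reasoning, and they study further conditions under which it gives equivalence.

DMS and magic variants come from [2]. The set $X$ in Proposition 3.11 adapts the killed atoms of that paper, and Lemma 3.12 adapts the argument of [1, 2] that adds a partial model as facts. Alviano, Faber and Woltran [3] prove that recognizing super-coherent propositional disjunctive programs is $\Pi^P_3$-complete. They also translate reasoning over arbitrary programs into reasoning over super-coherent ones, which offers an indirect route to unconditional equivalence. The main novelty here is accordingly part 1 of Theorem 3.16, where coherence is assumed and no global test is made.

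**Other Forms of Relevance.** Marple and Gupta [15] evaluate ground normal programs top-down and check only the constraints in the splitting sets touched by the computation. Their method is also correct for coherent programs, and its splitting sets are computed before the search. Our treatment of constraints is modelled on autarkies [16], the partial assignments that satisfy every clause they touch. The use of signs and of a pair of antimonotone operators goes back to the signed programs of Kunen [13] and Turner [19]. Lemma 3.13 uses them to compare two models that disagree on the relevant atoms.

## 6 Conclusion

Dynamic Magic Sets extend to all safe, function-free disjunctive programs with negation and constraints. LMS preserves brave and cautious answers on every database for which the program is coherent, and GMS preserves them on all databases. Coherence does not depend on the query, so it can be established once and then used for many LMS queries.

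We have not implemented the rewritings, and Proposition 4.2 counts stable models rather than running time. The watches of $W^-$ obtain bindings only from their entry and from determined literals, so on some programs they may make whole predicates relevant. An experimental study, including the choice of critical sets and SIPSes, is the natural next step.

## References

1. M. Alviano, W. Faber. Dynamic Magic Sets and super-coherent answer set programs. *AI Communications* 24(2), 2011. Preliminary version: arXiv:1011.4377.
2. M. Alviano, W. Faber, G. Greco, N. Leone. Magic Sets for disjunctive Datalog programs. *Artificial Intelligence* 187–188, 2012.
3. M. Alviano, W. Faber, S. Woltran. Complexity of super-coherence problems in ASP. *Theory and Practice of Logic Programming* 14(3), 2014.
4. M. Alviano, N. Leone, P. Veltri, J. Zangari. Enhancing magic sets with an application to ontological reasoning. *Theory and Practice of Logic Programming* 19(5–6), 2019.
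5. F. Bancilhon, D. Maier, Y. Sagiv, J. D. Ullman. Magic sets and other strange ways to implement logic programs. *PODS*, 1986.
6. C. Beeri, R. Ramakrishnan. On the power of magic. *Journal of Logic Programming* 10, 1991.
7. P. M. Dung. On the relations between stable and well-founded semantics of logic programs. *Theoretical Computer Science* 105, 1992.
8. W. Faber, G. Greco, N. Leone. Magic Sets and their application to data integration. *Journal of Computer and System Sciences* 73(4), 2007.
9. F. Fages. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1, 1994.
10. M. Gelfond, V. Lifschitz. The stable model semantics for logic programming. *ICLP/SLP*, 1988.
11. G. Greco, S. Greco, I. Trubitsyna, E. Zumpano. Optimization of bound disjunctive queries with constraints. *Theory and Practice of Logic Programming* 5(6), 2005.
12. S. Greco. Binding propagation techniques for the optimization of bound disjunctive queries. *IEEE Transactions on Knowledge and Data Engineering* 15(2), 2003.
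13. K. Kunen. Signed data dependencies in logic programs. *Journal of Logic Programming* 7, 1989.
14. V. Lifschitz, H. Turner. Splitting a logic program. *ICLP*, 1994.
15. K. Marple, G. Gupta. Dynamic consistency checking in goal-directed answer set programming. *Theory and Practice of Logic Programming* 14(4–5), 2014.
16. B. Monien, E. Speckenmeyer. Solving satisfiability in less than $2^n$ steps. *Discrete Applied Mathematics* 10, 1985.
17. K. A. Ross. Modular stratification and magic sets for Datalog programs with negation. *Journal of the ACM* 41(6), 1994.
18. O. Shmueli. Equivalence of Datalog queries is undecidable. *Journal of Logic Programming* 15, 1993.
19. H. Turner. Signed logic programs. *ILPS*, 1994.
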